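# HOW MUCH OF AN ABLATION STUDY CAN A PAIRED AUDIT CERTIFY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A paired counterfactual audit certifies a gain under nuisance shift when a mean–variance envelope of the loss difference is negative. The envelope can be exact for one pair of models. We show that it must fail on almost all of a large ablation study. Train one model for every subset of $n$ ingredients. Suppose that adding an ingredient helps under every covered shift, and that each ingredient alone is as good as all the others together under some covered shift. For every shift radius, the largest possible share of single-ingredient gains with a negative envelope is $\sqrt{2/(\pi n)}+O(1/n)$. Among all gains, the largest share is $(\sqrt3/2)^n$ up to polynomial factors. On a random path of $n$ successive gains, the largest expected number is $\Theta(\log n)$. The upper bounds hold for all models, audit budgets, and ellipsoidal envelopes. The best earlier obstruction, that the Boolean lattice $\mathcal B_6$ is not a sphere order, gives a ceiling of $191/192$ on the first share.

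## 1 INTRODUCTION

Fine-tuning recipes combine many sources of supervision, including instruction datasets and counterfactual edits (Wei et al., 2022; Kaushik et al., 2020). An ablation study justifies such a recipe by training models on subsets of its ingredients. The strongest outcome has two parts: every ingredient always helps, and none can be replaced by the others.

Anonymous (2026) certifies a fine-tuning gain under conditional $\chi^2$ shifts of radius $\rho$ through the *paired envelope* $\Delta+\sqrt{\rho V}$. Here $\Delta$ is the mean loss difference and $V$ is its nuisance variance. That work shows that the envelope is locally exact for a fixed pair, and that more observations cannot remove any slack it has. Its power analysis takes the slack of each comparison as given. In an ablation study the comparisons share models, so their slacks constrain one another.

We ask: *if an ablation study has the strongest possible outcome, how many of its gains can have a negative envelope?* We maximize over all tasks, nuisance laws, and models with this outcome, so the answer describes the auditor's best case. Even then, essentially one level of the subset lattice is the most that can be certified.

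**Contributions.** We determine this best case in three forms (Table 1).

- **Single-ingredient gains.** We find the largest certifiable share, including its leading constant.
- **All gains.** We find the exact exponential rate, which lies strictly between those of separate-model and exact certification.
- **Ablation paths.** We show that the largest expected number of certifiable gains on a random path is logarithmic.

Table 1: **The most that can be certified with unlimited data.** The symbol $\approx$ hides factors polynomial in $n$.

| | Separate envelope | Paired envelope | Exact robust risk |
|---|---|---|---|
| Share of single-ingredient gains | $\approx 2^{-n}$ | $\sqrt{2/(\pi n)}+O(1/n)$ | $1$ |
| Share of all gains | $\approx(2/3)^n$ | $\approx(\sqrt3/2)^n$ | $1$ |
| Expected number on a random path | $\Theta(1)$ | $\Theta(\log n)$ | $n$ |

## 2 RELATED WORK

**Robust comparison and certification.** Duchi & Namkoong (2019) relate $\chi^2$ robustness to variance penalties. Anonymous (2026) applies that relation to paired losses and supplies the envelopes studied here. Mean–variance criteria are known to reject some pointwise improvements, a defect that is repaired by requiring nonnegative densities (Maccheroni et al., 2009). This shows that a gain can be missed. We show that the true ranking alone forces almost all gains to be missed. Work on certified leaderboards studies the separate limitation of sampling error (Khosravi & Huo, 2026).

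**Sphere orders.** A negative paired envelope is a containment between two Euclidean balls, or equivalently a timelike separation in Minkowski space. Partial orders representable in this way are *sphere orders* (Brightwell & Winkler, 1989). Felsner et al. (1999) proved by Ramsey theory that some finite order is not a sphere order. The closest result to ours is due to Meyer (2026), who proved that the lattice $\mathcal B_6$ of subsets of a six-element set is not one. Hence one of the 192 single-ingredient gains in every six-dimensional subcube is uncertifiable, and averaging bounds the certifiable share by $191/192$.

No argument that uses only the sphere-order property of the certified relation can reach a share below $1/2$. The gains from even levels to the next level form an order of height two, and perturbing the edge lengths of a regular simplex represents any such order by balls. Our proofs also use the shifts that make the ingredients irreplaceable. Those shifts must respect every true gain, whether or not it is certifiable.

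**Tools.** The pairs $(\{i\},[n]\setminus\{i\})$ form the standard example of Dushnik & Miller (1941). Our chain counting follows Lubell (1966), and the middle-level edge count is the extremal number in O'Neil (1971). Lemma A.1 is the second-order-cone form of a bound on positive semidefinite rank (Lee et al., 2017). Lemma A.4 combines a maximum-volume choice (Awerbuch & Kleinberg, 2008) with a perceptron covering argument (Novikoff, 1962; Zhang, 2002). We use it to count in the manner of Kleitman & Winston (1982).

## 3 ABLATION CERTIFICATION INTERFACE

Draw a task state $C\sim\mu$ and a nuisance $S\sim\nu(\cdot\mid C)$, and fix $\rho>0$. A density $r(C,S)$ is *covered* if
$$r\ge0,\qquad \mathbb E[r\mid C]=1,\qquad \mathbb E(r-1)^2\le\rho .$$
Let $n\ge3$. Each subset $A\subseteq[n]$ indexes a frozen model with label-averaged loss $f_A(C,S)\in[0,1]$. For $g=f_T-f_A$, the exact robust difference and the paired envelope are
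$$\Psi(A,T)=\sup_{r\text{ covered}}\mathbb E[rg],\qquad \Phi(A,T)=\mathbb Eg+\sqrt{\rho\,\mathbb E\operatorname{Var}(g\mid C)} .$$
Cauchy–Schwarz gives $\Psi\le\Phi$.

**Definition 1** (Ablation family)**.** The models form an *ablation family* if:

- **(H)** ingredients help: $\Psi(A,T)<0$ whenever $A\subsetneq T$;
- **(I)** ingredients are irreplaceable: $\Psi(\{i\},[n]\setminus\{i\})\ge0$ for every $i$.

Equivalently, $\Psi(A,T)<0$ holds exactly when $A\subsetneq T$. Indeed, if $i\in A\setminus T$, then (H) gives $\Psi(A,T)\ge\Psi(\{i\},[n]\setminus\{i\})$.

A *gain* is one of the $3^n-2^n$ pairs $A\subsetneq T$. It is *certifiable* if $\Phi(A,T)<0$. This relation is transitive, so chaining certificates adds nothing. A *step* is one of the $n2^{n-1}$ gains with $|T\setminus A|=1$, and its *level* is $|A|$. A *random path* $\varnothing=A_0\subset\dots\subset A_n=[n]$ adds the ingredients in uniformly random order.

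### 3.1 A GEOMETRIC FORM OF THE QUESTION

An *ellipsoidal envelope* is a function $\lambda(g)+\|Lg\|$ that bounds $\sup_r\mathbb E[rg]$ from above on the linear span of the loss differences. Here $\lambda$ is a linear functional and $L$ is a linear map into a Hilbert space. The paired envelope has $\lambda(g)=\mathbb Eg$ and $Lg=\sqrt\rho\,(g-\mathbb E[g\mid C])$.

Write $\mathcal L=\{(t,v):t>\|v\|\}$ for the open second-order cone in a Euclidean space.

**Proposition 1** (Witness coordinates)**.** *For any ablation family and any ellipsoidal envelope, there are vectors $x_A$, vectors $\ell_1,\dots,\ell_n\in\mathcal L$, and real numbers $y_i(A)$ such that:*

1. *$x_T-x_A\in\mathcal L$ whenever the envelope of $f_T-f_A$ is negative;*
2. *$y_i(T)-y_i(A)=\ell_i\cdot(x_T-x_A)>0$ whenever $A\subsetneq T$;*
3. *$y_i(A)\ge0$ if $i\in A$, and $y_i(A)\le0$ if $i\notin A$.*

The number $y_i(A)$ is the performance of model $A$ under the shift that makes ingredient $i$ irreplaceable. The upper bounds of Section 4 use only this proposition.

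**An additive example.** Suppose $f_A=f_\varnothing-\sum_{j\in A}h_j$. Every step that adds $j$ then has the same increment $d_j=x_{\{j\}}-x_\varnothing$, and (I) gives $\ell_j\cdot d_j\ge\sum_{i\ne j}\ell_j\cdot d_i$. Restrict the matrix $(\ell_j\cdot d_i)$ to the certifiable ingredients. Each diagonal entry is at least half of its row sum, while Lemma A.1 says that these ratios sum to less than two. Thus at most three ingredients are certifiable. Interactions between ingredients allow more, and Section 4 determines how much more.

### 3.2 THE SEPARATE-MODEL BASELINE

The separate envelope of Anonymous (2026) is $\mathbb Eg+\sqrt\rho(\sqrt{V_A}+\sqrt{V_T})$, where $V_A=\mathbb E\operatorname{Var}(f_A\mid C)$.

**Proposition 2** (Separate certification)**.** *In any ablation family, the separate envelope is negative for at most $n$ steps at each level and at most $n2^n$ gains in total. In some ablation family it is negative for all $2^n-1$ gains $(\varnothing,T)$.*

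This gives the separate-envelope column of Table 1. The expected number of such steps on a random path is at most $\sum_k\binom{n-1}{k}^{-1}=O(1)$.

## 4 THE CERTIFIABLE SHARE OF GAINS

Consider all ablation families at radius $\rho$. Let $\mathsf{step}_n$ be the largest share of certifiable steps and $\mathsf{gain}_n$ the largest share of certifiable gains. Let $\mathsf{path}_n$ be the largest expected number of certifiable steps on a random path. All constants below are absolute, and in particular independent of $\rho$.

**Theorem 1** (Single-ingredient gains)**.** *For every $\rho>0$,*
$$0\le\mathsf{step}_n-2^{1-n}\binom{n-1}{\lfloor (n-1)/2\rfloor}\le O(1/n).$$
*Consequently $\mathsf{step}_n=\sqrt{2/(\pi n)}+O(1/n)$. Moreover,*
$$\sum_{k=1}^n\frac1k\le\mathsf{path}_n\le O(\log n).$$

The lower bound on $\mathsf{step}_n$ comes from a simple family. Each ingredient repairs its own rare failure, and crossing the middle level brings a small uniform improvement. Every step across that level is certifiable. The upper bounds rest on the fact that this cannot happen twice in a short part of a typical path.

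**Proposition 3** (One step per window)**.** *In an ablation family, let $p_k$ be the share of certifiable steps at level $k$. Let $1\le a<b\le n-1$ be integers with*
$$\xi:=(b-a)\Big(\frac1a+\frac1{n-b}\Big)\le\frac14 .$$
*Then $\sum_{k=a}^{b-1}p_k\le1+1610\,\xi$.*

The proof discards a bounded number of steps at each model. On most paths through a remaining step, its mean gain exceeds that of every other certifiable step in the window. A path can contain only one step with this property.

**Larger improvements are harder to certify.** Adding many ingredients increases the true margin. Nevertheless, the certifiable share of such comparisons is exponentially small.

**Theorem 2** (All gains)**.** *There are constants $c,c'>0$ such that, for every $\rho>0$,*
$$\frac cn\Big(\frac{\sqrt3}2\Big)^n\le\mathsf{gain}_n\le c'n^{70}\Big(\frac{\sqrt3}2\Big)^n .$$

For the upper bound, a certifiable gain places $A$ and $[n]\setminus T$ inside two disjoint sets. Each of these sets belongs to a short list determined by the other endpoint. For the lower bound, we group models with about $n/3$ and $2n/3$ ingredients around a sparse collection of half-size subsets.

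## 5 FROM A POPULATION CEILING TO A FINITE AUDIT

An *envelope audit* reports endpoints satisfying $\Pr\{U(A,T)\ge\Phi(A,T)\text{ for all gains}\}\ge1-\delta$, and certifies the gains with $U<0$. The shared-anchor and sampled-sibling endpoints of Anonymous (2026, Propositions 1 and 2) have this property when applied jointly to these comparisons, because their proofs bound $\Phi$. Choosing the endpoint and budget with an independent pilot preserves the property.

**Corollary 1** (A ceiling at every budget)**.** *In any ablation family, with probability at least $1-\delta$, the gains certified by an envelope audit obey the upper bounds of Theorems 1 and 2. This holds for any numbers of anchors and siblings, and with any ellipsoidal envelope in place of $\Phi$. Taking the union of the certificates from $m$ such envelopes, with joint coverage $1-\delta$, multiplies the bounds by at most $m$.*

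The data can still contain enough evidence for the missed gains. A rule that uses $r\ge0$ can recover them with one sibling per anchor.

**Proposition 4** (Certification outside the envelope class)**.** *Assume deterministic labels and fix $\gamma\in(0,1]$. Draw $N\ge4(1+\rho)\gamma^{-2}\log(4^n/\delta)$ independent pairs $(C,S)$. Certify $(A,T)$ if $f_T-f_A\le-\gamma$ on every draw. For arbitrary models, the probability of any false certificate is at most $\delta$. For each family constructed in Appendix C and all sufficiently small $\gamma$, the rule certifies every gain.*

## 6 DISCUSSION AND CONCLUSION

Local exactness of the paired envelope does not extend to a large ablation family. Pairing improves exponentially on separate-model certification, but it reaches only a vanishing share of the true gains. Auditing such a family requires a non-ellipsoidal certificate, such as the nonnegative-density dual that Anonymous (2026) uses for enumerated nuisances.

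Condition (I) is strong. Some such condition is necessary, since all gains are certifiable when each ingredient lowers the loss by a constant. Our results are also asymptotic. The constants are large, Meyer's theorem says more for small $n$, and the extremal families have small margins. The leading constant of $\mathsf{path}_n$ and the polynomial factor in Theorem 2 remain open.

## REFERENCES

Anonymous. When can counterfactual audits certify a fine-tuning gain? Submission to ICLR 2027, 2026.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74:97–114, 2008.

G. Brightwell and P. Winkler. Sphere orders. *Order*, 6:235–240, 1989.

J. C. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *Journal of Machine Learning Research*, 20(68):1–55, 2019.

B. Dushnik and E. W. Miller. Partially ordered sets. *American Journal of Mathematics*, 63:600–610, 1941.

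S. Felsner, P. C. Fishburn, and W. T. Trotter. Finite three dimensional partial orders which are not sphere orders. *Discrete Mathematics*, 201:101–132, 1999.

D. Kaushik, E. Hovy, and Z. C. Lipton. Learning the difference that makes a difference with counterfactually-augmented data. In *ICLR*, 2020.

H. Khosravi and X. Huo. Rank confidence sequences: Anytime-valid leaderboards. arXiv:2609.32211, 2026.

D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

T. Lee, Z. Wei, and R. de Wolf. Some upper and lower bounds on PSD-rank. *Mathematical Programming*, 162:495–521, 2017.

D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1:299, 1966.

F. Maccheroni, M. Marinacci, A. Rustichini, and M. Taboga. Portfolio selection with monotone mean-variance preferences. *Mathematical Finance*, 19:487–521, 2009.

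D. A. Meyer. The Boolean lattice $\mathcal B_6$ is not a sphere order. arXiv:2610.02329, 2026.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

P. E. O'Neil. Hyperplane cuts of an $n$-cube. *Discrete Mathematics*, 1:193–195, 1971.

J. Wei et al. Finetuned language models are zero-shot learners. In *ICLR*, 2022.

T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550, 2002.

# APPENDIX

Appendix A develops the geometry. Appendix B proves the upper bounds, Appendix C gives the matching families, and Appendix D proves the remaining statements.

## A CONE GEOMETRY

### A.1 Proof of Proposition 1

The covered densities form a closed, bounded, convex subset of $L^2$, which is weakly compact. The supremum in (I) is therefore attained by some $r_i$. Put
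$$\theta_i=\mathbb E[r_if_{\{i\}}],\qquad y_i(A)=\theta_i-\mathbb E[r_if_A].$$
By (H), $y_i$ is strictly increasing under inclusion. Also $y_i(\{i\})=0\ge y_i([n]\setminus\{i\})$. This proves part 3.

On the span of the loss differences, the functional $g\mapsto\mathbb E[r_ig]-\lambda(g)$ is at most $\|Lg\|$. Applying this to $-g$ bounds its absolute value. It therefore equals $\langle\omega_i,Lg\rangle$ for some $\omega_i$ in the finite-dimensional range of $L$, with $\|\omega_i\|\le1$.

Choose $\sigma>1$ so close to one that the finitely many negative envelopes stay negative when $L$ is replaced by $\sigma L$. Parts 1 and 2 then hold with
$$x_A=-\big(\lambda(f_A-f_\varnothing),\ \sigma L(f_A-f_\varnothing)\big),\qquad \ell_i=(1,\omega_i/\sigma).\qquad\square$$

Strict monotonicity also gives
$$y_i(T)>0\ \text{ if } i\in T,\ |T|\ge2;\qquad y_i(A)<0\ \text{ if } i\notin A,\ |A|\le n-2. \tag{A.1}$$

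### A.2 Four lemmas

Let $e=(1,0)$, and call the first coordinate of a vector its *time*. If $\ell,d\in\mathcal L$ have times $c$ and $t$, then
$$0<\ell\cdot d<2ct. \tag{A.2}$$

For each $z\in\mathcal L$, some positive multiple $G$ of a Lorentz boost maps $z$ to $e$. The matrix $G$ is symmetric. Both $G$ and $G^{-1}$ preserve $\mathcal L$ and multiply the form $Q(t,v)=t^2-\|v\|^2$ by a positive constant. Applying $G$ on one side of every inner product and $G^{-1}$ on the other preserves those inner products. We call this a *change of frame*. It lets us normalize one chosen vector, on either side, to $e$.

In the first three lemmas, $\ell_j,d_j\in\mathcal L$ are arbitrary and $D_{ij}=\ell_i\cdot d_j$.

**Lemma A.1** (Diagonal mass)**.** *We have $\sum_j D_{jj}/\sum_iD_{ij}<2$. The same holds with row sums in place of column sums.*

*Proof.* Change frame so that $\sum_i\ell_i=e$. The times $c_j$ of the $\ell_j$ then sum to one, and the $j$th column sum is the time of $d_j$. By (A.2), the $j$th ratio is less than $2c_j$. For row sums, exchange the roles of $\ell$ and $d$. $\square$

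**Lemma A.2** (Two measurements control an increment)**.** *Suppose $D_{11},D_{22}\ge3/2$ and $D_{12},D_{21}\le1$. For all $o,z\in\mathcal L$,*
$$o\cdot z\le\frac{200}3\,(o\cdot d_1+o\cdot d_2)\max\{\ell_1\cdot z,\ \ell_2\cdot z\}.$$

*Proof.* Change frame so that $d_1+d_2=e$. Then $d_1=(s,x)$ and $d_2=(1-s,-x)$, so $\|x\|\le1/2$. Write $\ell_i=c_i(1,u_i)$, where $\|u_i\|<1$ and $c_i=D_{i1}+D_{i2}\ge3/2$. We have
$$s+u_1\cdot x=D_{11}/c_1\ge3/5,\qquad s+u_2\cdot x=D_{21}/c_2\le2/5.$$
Hence $\|u_1-u_2\|\ge2/5$. By the parallelogram identity, $\bar u=(u_1+u_2)/2$ has norm at most $\sqrt{1-1/25}\le1-1/50$. For $z=(t,v)$ it follows that
$$\frac t{50}\le t+\bar u\cdot v=\frac12\Big(\frac{\ell_1\cdot z}{c_1}+\frac{\ell_2\cdot z}{c_2}\Big)\le\frac23\max_i\ell_i\cdot z .$$
Finally, (A.2) gives $o\cdot z\le2t\,(o\cdot e)=2t\,(o\cdot d_1+o\cdot d_2)$. $\square$

Fix $\eta=1/200$ and $\varepsilon=1/400$.

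**Lemma A.3** (Near equality)**.** *Suppose $D_{ij}\le1$ for all $i\neq j$. Give $J_0=\{j:D_{jj}\ge2-\varepsilon\}$ any total order. Call $j\in J_0$ pinned if two distinct earlier indices $i\in J_0$ satisfy $D_{ij}\ge1-\eta$. Then:*

1. *fewer than 802 indices have $D_{jj}\ge2+\varepsilon$;*
2. *fewer than 804 indices in $J_0$ are not pinned.*

*Proof.* Suppose $k\ge1$ indices have $D_{jj}\ge2+\varepsilon$. Lemma A.1 on their submatrix gives $k(2+\varepsilon)/(k+1+\varepsilon)<2$. Thus $k<2+2/\varepsilon=802$.

Now take the submatrix of the $k\ge1$ unpinned indices of $J_0$. In its $m$th column, at most one earlier row has an entry of $1-\eta$ or more. The off-diagonal sum of that column is therefore at most $k-1-\eta(m-2)$. Lemma A.1 and convexity of $1/x$ give
$$2>\sum_{m=1}^k\frac{2-\varepsilon}{k+1-\varepsilon-\eta(m-2)}\ge\frac{k(2-\varepsilon)}{k+1-\varepsilon-\eta(k-3)/2}.$$
So $k(\eta-\varepsilon)<2-2\varepsilon+3\eta$, which gives $k<804$. $\square$

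**Lemma A.4** (A short list of separating sets)**.** *Let $\ell_i\in\mathcal L$ for $i\in J$, where $|J|\le n$. There is a list of at most $R_n=1+n^2(2n+1)^{64}$ subsets of $J$ with the following property. For every $d\in\mathcal L$, some listed set $F$ satisfies*
$$\{i:\ell_i\cdot d\le1\}\subseteq F\subseteq\{i:\ell_i\cdot d<2\}.$$

*Proof.* Let $I=\{i:\ell_i\cdot d\le1\}$. If $I$ is empty, use $F=\varnothing$. Otherwise choose $j,j'\in I$, possibly equal, to maximize $Q(\ell_j+\ell_{j'})$. Use a frame, fixed in advance for this pair, in which $\ell_j+\ell_{j'}=e$.

Write $Q(\cdot,\cdot)$ for the bilinear form of $Q$. Since $Q>0$ on $\mathcal L$, each $i\in I$ satisfies
$$2Q(\ell_i,\ell_j)\le Q(\ell_i+\ell_j)\le Q(e)=1,$$
and likewise for $j'$. Adding the two bounds shows that the time $Q(\ell_i,e)$ of $\ell_i$ is at most one.

Let $J'\supseteq I$ consist of all indices $i$ for which $\ell_i$ has time at most one. This set depends only on $(j,j')$, and $\|\ell_i\|^2\le2$ on $J'$. The time of $d$ is $(\ell_j+\ell_{j'})\cdot d\le2$, so $\|d\|^2\le8$.

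Start from $\hat d=0$. While some $i\in J'$ has $|\ell_i\cdot(d-\hat d)|\ge1/2$, add $\pm\ell_i/4$ to $\hat d$, using the sign of that inner product. Each update lowers $\|d-\hat d\|^2$ by at least $1/4-2/16=1/8$. The process therefore stops after at most 64 updates.

The set $F=\{i\in J':\ell_i\cdot\hat d<3/2\}$ satisfies both inclusions. It is determined by $(j,j')$ and a sequence of at most 64 signed indices. $\square$

## B PROOFS OF THE UPPER BOUNDS

Throughout this appendix, $x_A$, $\ell_i$, and $y_i$ are those of Proposition 1.

### B.1 Proof of Proposition 3

Consider only steps with levels in $\{a,\dots,b-1\}$, so that (A.1) applies. A certifiable step $(A,T)$ that adds $j$ has increment $d=x_T-x_A\in\mathcal L$. Define its *size* as $e\cdot d>0$ and its *ratio* as $\kappa=|y_j(A)|/y_j(T)>0$.

**The matrices at the two ends.** At a set $T$, take the indices $j\in T$ for which $(T\setminus\{j\},T)$ is certifiable. Let $d_j$ be the increment of that step, and put
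$$D_{ij}=\frac{\ell_i\cdot d_j}{y_i(T)}=1-\frac{y_i(T\setminus\{j\})}{y_i(T)} .$$
Off-diagonal entries are at most one, and the diagonal entry of a step is $1+\kappa$.

At a set $A$, take the certifiable steps $(A,A\cup\{j\})$ and use the vectors $\ell_i/|y_i(A)|$. Off-diagonal entries are again at most one, and the diagonal entry is $1+1/\kappa$.

Apply Lemma A.3 to each of these matrices, ordering steps by increasing size and breaking ties in a fixed way. In each matrix, mark the fewer than 1606 steps counted in parts 1 and 2. Call a certifiable step *regular* if it is unmarked at both ends.

A regular step has $\kappa<1+\varepsilon$ and $1/\kappa<1+\varepsilon$. Both numbers then exceed $1-\varepsilon$, so the step belongs to $J_0$ at both ends. It is therefore pinned at both ends. Fix two indices that pin it at $T$, its *upper pins*, and two that pin it at $A$, its *lower pins*. Upper pins lie in $A$, and lower pins lie outside $T$.

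Let $p_k'$ be the share of regular steps at level $k$. Each upper endpoint meets $k+1$ steps of this level and each lower endpoint meets $n-k$. Therefore
$$\sum_{k=a}^{b-1}(p_k-p_k')\le1606\sum_{k=a}^{b-1}\Big(\frac1{k+1}+\frac1{n-k}\Big)\le1606\,\xi. \tag{B.1}$$

**A path has at most one secure step.** Call a regular step on a path *secure* if its upper pins lie in $A_a$ and its lower pins lie outside $A_b$. Suppose a path has two secure steps: first $(A,T)$ with increment $d$, and later $(A',T')$ with increment $d'$.

Let $i$ be an upper pin of the later step. Then $y_i(A_a)\ge0$, and $y_i$ increases along the whole path. Hence
$$y_i(T')\ge\ell_i\cdot d+\ell_i\cdot d'\ge\ell_i\cdot d+(1-\eta)\,y_i(T').$$
Thus $\ell_i\cdot d/y_i(T')\le\eta$ for both upper pins.

Apply Lemma A.2 to the submatrix of these two pins at $T'$, with $o=e$ and $z=d$. Its diagonal entries are at least $2-\varepsilon\ge3/2$. Its two steps precede $(A',T')$ in the size order, so each has size at most $e\cdot d'$. We obtain
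$$e\cdot d\le\frac{200}3\cdot2(e\cdot d')\cdot\eta=\frac23\,e\cdot d'.$$

Now let $i$ be a lower pin of the earlier step. Then $y_i(A_b)\le0$, so
$$|y_i(A)|\ge\ell_i\cdot d+\ell_i\cdot d'\ge(1-\eta)\,|y_i(A)|+\ell_i\cdot d'.$$
Lemma A.2 at $A$, with $z=d'$, gives $e\cdot d'\le\frac23\,e\cdot d$. The two inequalities contradict the positivity of the sizes.

**Averaging over paths.** Condition on a regular step at level $k$ lying on the random path. The orders of the earlier and the later ingredients remain uniform. An upper pin misses $A_a$ with probability $(k-a)/k\le(b-a)/a$. A lower pin enters $A_b$ with probability $(b-k-1)/(n-k-1)\le(b-a)/(n-b)$. The step is therefore secure with probability at least $1-2\xi$.

The expected number of secure steps is at most one, so $(1-2\xi)\sum_kp_k'\le1$. Since $\xi\le1/4$, this gives $\sum_kp_k'\le1+4\xi$. Adding (B.1) completes the proof. $\square$

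### B.2 Upper bounds in Theorem 1

Put $\beta_k=2^{1-n}\binom{n-1}k$, $\beta_{-1}=0$, and $k_*=\lfloor(n-1)/2\rfloor$. By symmetry and unimodality of these weights, the certifiable share of steps is
$$\sum_{k=0}^{n-1}\beta_kp_k=\sum_{a=0}^{k_*}(\beta_a-\beta_{a-1})\sum_{k=a}^{n-1-a}p_k ,$$
with nonnegative outer coefficients. The terms with $a<0.48n$ contribute at most $n\max_{a<0.48n}\beta_a$, which is exponentially small.

For $a\ge0.48n$, apply Proposition 3 with $b=n-a$. Here $\xi=2(n-2a)/a$ is at most $1/6$ and at most $5(n-2a)/n$. Also $\sum_a(\beta_a-\beta_{a-1})(n-2a)=\sum_k\beta_k=1$. These terms therefore contribute at most $\beta_{k_*}+8050/n$. Stirling's formula gives $\beta_{k_*}=\sqrt{2/(\pi n)}+O(n^{-3/2})$.

The expected number of certifiable steps on a random path is $\sum_kp_k$. Starting at $a=8$, form consecutive windows with $b=\min\{a+\lfloor a/8\rfloor,\lceil n/2\rceil\}$ until $\lceil n/2\rceil$ is reached. Each has $n-b\ge a$, and hence $\xi\le1/4$. There are $O(\log n)$ such windows. Together with their mirror images, they cover all but at most 16 levels. By Proposition 3, each contributes at most 404. $\square$

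### B.3 Upper bound in Theorem 2

At most $2^{n+1}$ gains have $A=\varnothing$ or $T=[n]$. Consider any other certifiable gain, with increment $d$. Then (A.1) applies at both ends.

Apply Lemma A.4 to the vectors $\ell_i/y_i(T)$ for $i\in T$. The resulting list depends only on $T$. For $i\in A$ we have $\ell_i\cdot d\le y_i(T)$, so some listed set $F$ satisfies
$$A\subseteq F\subseteq T,\qquad \ell_i\cdot d<2y_i(T)\quad(i\in F).$$
Apply the lemma also to $\ell_i/|y_i(A)|$ for $i\notin A$. Some set $F'$ in a list that depends only on $A$ satisfies
$$[n]\setminus T\subseteq F'\subseteq[n]\setminus A,\qquad \ell_i\cdot d<2|y_i(A)|\quad(i\in F').$$
An index in both sets would lie in $T\setminus A$, where $\ell_i\cdot d=y_i(T)+|y_i(A)|$. This contradicts the average of the two strict inequalities. Hence $F$ and $F'$ are disjoint.

Choose such sets for every gain. Let $M$ count the gains with prescribed values $|A|=a$, $n-|T|=a'$, $|F|=m$, and $|F'|=m'$, where $m+m'\le n$. We can specify a gain by choosing $T$, then $F$, then $A$. We can also choose $A$, then $F'$, then $T$. Thus
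$$M\le R_n\binom n{a'}\binom m{m-a},\qquad M\le R_n\binom na\binom{m'}{m'-a'} .$$
Put $h=m+m'-a-a'$. Multiplying these bounds and using Vandermonde's identity gives
$$M^2\le R_n^2\binom na\binom n{a'}\binom nh .$$
The binomial theorem gives $\binom nk\le(3/2)^n2^k$. Since $a+a'+h\le n$, we conclude that $M^2\le R_n^2(27/4)^n$.

There are at most $(n+1)^4$ choices of the four values. The number of certifiable gains is therefore at most
$$2^{n+1}+(n+1)^4R_n\,(3\sqrt3/2)^n .$$
Dividing by $3^n-2^n$ proves the bound. $\square$

## C MATCHING ABLATION FAMILIES

Each family has one task state and finitely many nuisance states. We specify scores $u_A(s)$ and take $f_A$ to be $1/2$ minus a small positive multiple of $u_A$, with the same multiple for all $A$. Condition (H) holds if the scores increase strictly with $A$ at every state. A gain is certifiable exactly when its score increment has mean greater than $\sqrt\rho$ times its standard deviation.

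### C.1 Lower bound on $\mathsf{step}_n$

Give each state $1,\dots,n$ probability $\alpha$, and give state $0$ probability $1-n\alpha$. Put $q=\sqrt{\rho\alpha}$, with $\alpha>0$ small enough that $n\alpha\le q<1$. With $k_*=\lfloor(n-1)/2\rfloor$, define
$$u_A(s)=\mathbf 1\{s\in A\}+\Big(q-\frac\alpha2\Big)\mathbf 1\{|A|>k_*\}+\frac{\alpha|A|}{2n}.$$
These scores increase strictly, so (H) holds.

Consider the law with mass $q$ on state $i$ and mass $1-q$ on state $0$. Its density has second moment
$$\frac{q^2}\alpha+\frac{(1-q)^2}{1-n\alpha}\le\rho+1,$$
so it is covered. Under this law, $u_{[n]\setminus\{i\}}-u_{\{i\}}$ has mean at most $-q+(q-\alpha/2)+\alpha/2=0$. This proves (I).

Every step at level $k_*$ has mean increment greater than $q$. Its standard deviation times $\sqrt\rho$ is $\sqrt{\rho\alpha(1-\alpha)}<q$. All steps at that level are therefore certifiable, and their share is $\beta_{k_*}$. $\square$

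### C.2 A realization lemma

**Lemma C.1.** *For each $n$ and $\rho$ there is $\zeta>0$ with the following property. Let $z_1,\dots,z_n,z_*$ be nondecreasing real set functions with $z_i(\{i\})\ge z_i([n]\setminus\{i\})$ for all $i\in[n]$. Then there is an ablation family in which a gain $(A,T)$ is certifiable whenever some $\tau>0$ satisfies*
$$|z_s(T)-z_s(A)-\tau|\le\zeta\tau\qquad\text{for all } s\in[n]\cup\{*\}. \tag{C.1}$$

*Proof.* Give state $0$ probability $1/(1+\rho)-\alpha$, each state in $[n]$ probability $\alpha$, and state $*$ the rest. Take $\alpha>0$ small enough that all these probabilities are positive.

The indicator $\mathbf 1\{s\ne0\}$ has mean $p>\rho/(1+\rho)$, so $p>\sqrt{\rho p(1-p)}$. By continuity, there is $\zeta>0$ such that every function within uniform distance $\zeta$ of this indicator has mean greater than $\sqrt\rho$ times its standard deviation. The same holds for positive multiples of these functions.

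Put $z_0=0$ and
$$u_A(s)=z_s(A)+\iota\big(\mathbf 1\{s\in A\}+\alpha|A|/n\big).$$
For small $\iota>0$, the finitely many gains satisfying (C.1) are all certifiable. The scores increase strictly, which gives (H).

The density $r_i=(1+\rho)\mathbf 1\{s\in\{0,i\}\}$ has mean one and second moment $1+\rho$, so it is covered. Moreover,
$$\mathbb E\big[r_i(u_{[n]\setminus\{i\}}-u_{\{i\}})\big]\le\iota\big(-(1+\rho)\alpha+\alpha\big)<0 .$$
This gives (I). $\square$

### C.3 Lower bound on $\mathsf{path}_n$

Take $\Lambda>\max\{1,1/\zeta\}$ and set $\min\varnothing=n+1$. Define $z_*(A)=-\Lambda^{\min A}$ and
$$z_i(A)=\begin{cases}-\Lambda^{\min A},& i\notin A,\\[2pt] \displaystyle\sum_{l\in A:\ \min A<l\le i}\Lambda^l,& i\in A.\end{cases}$$
These functions are nondecreasing, and $z_i(\{i\})=0>z_i([n]\setminus\{i\})$.

Suppose a step adds $j<\min A$, and put $\tau=\Lambda^{\min A}$. For $i\in A\cup\{j\}$, the increment of $z_i$ is exactly $\tau$. Every other increment is $\tau-\Lambda^j$, which is within $\tau/\Lambda$ of $\tau$. Thus (C.1) holds.

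The $k$th ingredient on a random path is the smallest so far with probability $1/k$. Hence $\mathsf{path}_n\ge\sum_{k\le n}1/k$. This completes the proof of Theorem 1. $\square$

### C.4 Lower bound on $\mathsf{gain}_n$

**Grouping the models.** Let $a=\lfloor n/3\rfloor$ and $m=\lfloor n/2\rfloor$. Consider triples $A\subseteq W\subseteq T$ of sizes $a$, $m$, and $n-a$. Each $A$ lies in $P=\binom{n-a}{m-a}$ sets of size $m$, and each $T$ contains $P'=\binom{n-a}m$ of them. If $n$ is even, then $P'=P$. If $n$ is odd, then $P'=P(m+1)/(m+1-a)\le3P$.

Select each set of size $m$ independently with probability $1/(8P)$. Call a triple *isolated* if $W$ is selected and no other selected set contains $A$ or is contained in $T$. By a union bound, each triple is isolated with probability at least $1/(16P)$. There are $\binom naP\binom{n-m}a$ triples. Some selection therefore has at least
$$\frac1{16}\binom na\binom{n-m}a\ \ge\ \frac{c}{n}\Big(\frac{3}{2^{2/3}}\Big)^{3n/2}=\frac cn\Big(\frac{3\sqrt3}2\Big)^n \tag{C.2}$$
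isolated triples, by Stirling's formula. Fix such a selection. Distinct isolated triples give distinct gains $(A,T)$.

**Defining the scores.** For a set $U$ of size $a$, let $W(U)$ be the selected set containing $U$ if there is exactly one, and let $W(U)=U$ otherwise. For a set $U$ of size $n-a$, define $W(U)\subseteq U$ in the same way. Put $z_*(U)=\mathbf 1\{|U|\ge n-a\}$ and
$$z_i(U)=\begin{cases}-\mathbf 1\{i\notin U\},&|U|<a,\\ -\mathbf 1\{i\notin W(U)\},&|U|=a,\\ 0,&a<|U|<n-a,\\ \mathbf 1\{i\in W(U)\},&|U|=n-a,\\ \mathbf 1\{i\in U\},&|U|>n-a.\end{cases}$$
We have $U\subseteq W(U)$ at size $a$ and $W(U)\subseteq U$ at size $n-a$. Each $z_i$ is therefore nondecreasing, nonnegative when $i\in U$, and nonpositive when $i\notin U$. Lemma C.1 applies.

For an isolated triple, $W(A)=W(T)=W$, and so
$$z_i(T)-z_i(A)=\mathbf 1\{i\in W\}+\mathbf 1\{i\notin W\}=1=z_*(T)-z_*(A).$$
Thus (C.1) holds with $\tau=1$. Dividing (C.2) by $3^n-2^n$ completes the proof of Theorem 2. $\square$

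## D REMAINING PROOFS

### D.1 Proof of Proposition 2

Use $r_i$ and $\theta_i$ from Appendix A.1. Suppose the separate envelope of a gain $(A,T)$ is negative. For $i\notin T$ and $j\in A$,
$$\theta_i\le\mathbb E[r_if_T]\le\mathbb Ef_T+\sqrt{\rho V_T}<\mathbb Ef_A-\sqrt{\rho V_A}\le\mathbb E[r_jf_A]\le\theta_j .$$
Thus $A$ consists of the $|A|$ indices outside $T\setminus A$ with the largest values of $\theta$, and no tie crosses its boundary. The gain is determined by $T\setminus A$ and $|A|\in\{0,\dots,n-1\}$. This gives both upper bounds.

For the last claim, subtract a large constant from $u_\varnothing$ in Appendix C.1 before rescaling. This preserves (H), (I), and all variances, and it makes the separate envelope of every gain $(\varnothing,T)$ negative. $\square$

### D.2 Proof of Corollary 1

On the coverage event, each certified gain has a negative envelope. Appendix B uses only Proposition 1, which holds for every ellipsoidal envelope. For $m$ envelopes, add their bounds. $\square$

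### D.3 Proof of Proposition 4

Let $g=f_T-f_A$ and $p=\Pr(g>-\gamma)$. We have $g\le-\gamma+2\cdot\mathbf 1\{g>-\gamma\}$. Every covered $r$ is nonnegative and satisfies $\mathbb Er^2\le1+\rho$, so
$$\mathbb E[rg]\le-\gamma+2\sqrt{(1+\rho)p}.$$
If $\Psi(A,T)\ge0$, then $p\ge\gamma^2/(4(1+\rho))$. Such a pair is certified with probability $(1-p)^N\le\delta/4^n$. A union bound over all ordered pairs proves the safety claim.

In Appendix C there are finitely many states, and every gain is strict at every state. Hence, for all sufficiently small $\gamma$, every gain satisfies $g\le-\gamma$ everywhere and is certified. $\square$
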